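\documentclass{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sp}{\mathbb{S}_p}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\El}{\mathcal{E}}
\newcommand{\Hh}{\widehat{\mathrm{H}}}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\inj}{inj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Zeroth Order Hessian Estimators with Optimal, Exponentially Small Bias over Riemannian Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the estimation of the Hessian of an analytic function on an $n$-dimensional Riemannian manifold from noisy function values. Wang's $O(1)$-evaluation estimator with step size $\delta$ has bias $O(\delta^2)$. Under the same assumptions we construct a one-evaluation estimator that amplifies noise no more than Wang's and has bias $O(e^{-c/\delta})$. On a geodesic ball, its bias is optimal among all estimators with the same noise amplification, including adaptive and nonlinear ones, up to a factor that depends on neither $n$, $\delta$ nor the metric. We also find the minimax mean squared error from $m$ evaluations. It is of order $(\log m)^4/m$, and we compute the exact constant, both on geodesic balls and on compact analytic manifolds with unrestricted queries. The constant does not depend on the curvature.
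\end{abstract}

\section{Introduction}

A Hessian estimator built from function values has to balance two errors. Small finite difference steps reduce the bias, but they magnify the noise in the evaluations. For an analytic function $f$ on a complete analytic $n$-dimensional Riemannian manifold $\M$, Wang \cite{Wang} studied the estimator
\begin{equation}\label{eq:wang}
\frac{n^2}{\delta^2}\, f(\Exp_p(\delta v+\delta w))\, v\otimes w ,
\end{equation}
where $v,w$ are independent random unit vectors in $T_p\M$. It multiplies one function value by a weight of norm $n^2/\delta^2$, and its bias is $O(\delta^2)$. We ask how small the bias can be at this level of noise amplification.

Fix a radius $r>0$ and an integer $N\ge 1$, and put $\delta=r/(2N)$. Our estimator is
\begin{equation}\label{eq:est}
\Hh f(p;\delta):=r^{-2} f(\Exp_p(rX))\,Z ,
\end{equation}
where the random vector $X$ in the unit ball of $T_p\M$ and the random symmetric matrix $Z$ are given explicitly in Section \ref{sec:est}. For every analytic $f$ there are $\rho,B>0$, which describe its holomorphic extension along geodesics, such that
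\[
\big\|\E\,\Hh f(p;\delta)-\Hess f(p)\big\|_F\le C_\rho\,\frac{nB}{r\delta}\,e^{-\rho r/\delta},
\qquad\text{while}\qquad
\|r^{-2}Z\|_F\le\frac{\gamma_n}{\delta^2}\le\frac{n^2}{\delta^2}.
\]
Here $n\ge 2$ and
\begin{equation}\label{eq:gamma}
\gamma_n:=\frac{(n+2)\sqrt{n(n-1)}}{2\kappa},\qquad \kappa:=\arccos\frac{2}{n\sqrt{n+3}} .
\end{equation}

This improves the main theorem of \cite{Wang} in three ways.
\begin{enumerate}
\item The bias is exponentially small, with the same hypotheses, the same number of evaluations and no larger weight (Theorem \ref{thm:bias}). The step is now random. It is typically of order $\delta$, but occasionally longer, and this cannot be avoided (Remark \ref{rem:steps}).
\item The bound is optimal in the exponent, in the power of $\delta$ and in the power of $n$. For small $\delta$, no estimator that queries the same ball with the same noise amplification improves it by more than a factor depending on $\rho$ (Theorem \ref{thm:lower}).
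\item The estimator attains the exact minimax risk. With $m$ evaluations and noise variance $\sigma^2$, the least worst-case mean squared error is
\[
\frac{\sigma^2\gamma_n^2}{16(\rho r)^4}\cdot\frac{(\log m-\log\log m+O(1))^4}{m}
\]
(Theorem \ref{thm:risk}). The same $\gamma_n$ governs the least bias and the least risk on every compact analytic manifold, with queries allowed everywhere (Theorem \ref{thm:compact}).
\end{enumerate}
We also give a stabilized version with three evaluations. For $C^s$ functions it has bias $O(\delta^{s-2})$, for all $s\ge3$ at once, and no curvature term appears in the bound.

\subsection*{Related Works}

Hessian estimators based on random directions go back at least to Spall \cite{Spall}. Non-asymptotic bounds for Gaussian directions are in \cite{BG} and, on embedded manifolds, in \cite{LBM}. Feng and Wang \cite{FW} refined the $O(\delta^2)$ bound of \cite{Wang} in Euclidean space and reduced the variance with orthogonal frames. Ma and Huang \cite{MH} give curvature-dependent bounds for gradient estimators. The closest recent work is that of Pachal, Prashanth, Bhatnagar and Achar \cite{PPBA}, whose Euclidean Hessian estimators have bias $O(\delta^k)$ and use $2k+1$ evaluations.

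The idea of randomizing the step, so that a bias of any fixed polynomial order costs $O(1)$ evaluations, is due to Polyak and Tsybakov \cite{PT}. See \cite{BP,ALT,Zhang} for later work under H\"older smoothness. Exponential convergence of interpolation at Chebyshev-type nodes is classical. So are nearly parametric rates for analytic functions observed in white noise \cite{GLT}, where there is no design to choose.

Our method rests on the duality between differentiation rules of least total weight and extremal polynomials. For a scalar derivative this duality underlies M.~Riesz's interpolation formula, the optimal designs of Elfving and Studden \cite{Elf,Stu}, and the deterministic and randomized shift rules of quantum computing \cite{WIWL,Theis,BBW}. A full Hessian requires a matrix-valued extremal polynomial, in which the trace and the traceless part interact. We find it in closed form for every dimension and degree. It is built from a pair of Chebyshev-type polynomials that resembles the complex extremal polynomials of \cite{FR}. To our knowledge this solution, the resulting optimal bias and the exact minimax constants are new.

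\section{Preliminaries and Conventions}

\begin{itemize}
\item $\M$ is a complete connected smooth Riemannian manifold of dimension $n\ge2$. We fix $p\in\M$ and identify $T_p\M$ with $\R^n$ by an orthonormal basis $(e_i)$. The unit sphere of $T_p\M$ is $\Sp$, and $\E_u,\E_v$ are uniform averages over it. For matrices, $\|\cdot\|$ is the operator norm, and $\langle\cdot,\cdot\rangle$, $\|\cdot\|_F$ are the Frobenius inner product and norm.

\item Given $r>0$ and $f$, put $\varphi(x)=f(\Exp_p(rx))$ and $\varphi_v(t)=\varphi(tv)$ for $v\in\Sp$, $t\in[-1,1]$. Since $t\mapsto\Exp_p(tv)$ is a geodesic,
\begin{equation}\label{eq:geo}
\varphi_v''(0)=r^2\Hess f(p)(v,v),\qquad |\varphi_v^{(s)}|\le r^sL_s .
\end{equation}
Here $L_s$ is the supremum of $|\nabla^sf(u,\dots,u)|$ over unit tangent vectors $u$ at points within distance $r$ of $p$.

\item $\El_\rho=\{\cos\zeta:|\im\zeta|\le\rho\}$ is the solid ellipse with foci $\pm1$ and semiaxes $\cosh\rho$, $\sinh\rho$. We use two classical facts \cite{DL}. \emph{Bernstein's lemma:} a polynomial of degree $d$ that is bounded by $1$ on $[-1,1]$ is bounded by $e^{\rho d}$ on $\El_\rho$. \emph{Jackson's theorem:} for $d\ge s$, each $h\in C^s[-1,1]$ is within uniform distance $c_sd^{-s}\sup|h^{(s)}|$ of a polynomial of degree at most $d$. Constants $C_\rho$ and $c_s$ depend only on their subscript and may change from line to line.

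\item \textbf{(Analyticity)} $\A=\A(r,\rho,B)$ is the class of smooth $f$ for which every $\varphi_v$ extends from $[-1,1]$ to a holomorphic function of modulus at most $B$ in the interior of $\El_\rho$. If the metric and $f$ are analytic, as in \cite{Wang}, then $\varphi$ extends holomorphically to a complex neighborhood of the closed unit ball. So for every $r$ there are $\rho,B>0$ with $f\in\A(r,\rho,B)$.

\item \textbf{(Estimators)} An \emph{$m$-evaluation estimator} chooses points $z_1,\dots,z_m$, observes $y_i=f(z_i)+\sigma\xi_i$ with independent standard Gaussian $\xi_i$, and outputs a matrix $\Hh$. It may be randomized, $z_i$ may depend on $y_1,\dots,y_{i-1}$, and the output may be any measurable function of the data. Gaussianity is used only in lower bounds.

\item \textbf{(Gain)} We measure noise amplification by the \emph{gain} $\sqrt{mV}/\sigma$, where $V=\E\|\Hh-\E\Hh\|_F^2$ is computed for $f\equiv0$. Averaging independent copies does not change the gain. The gain of \eqref{eq:wang} is $n^2/\delta^2$.

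\item For $v\in\Sp$ define
\[
J=\frac{I}{\sqrt n},\qquad Y(v)=\sqrt{\frac n{n-1}}\Big(v\otimes v-\frac In\Big),\qquad K(v)=\frac n2\big((n+2)\,v\otimes v-I\big).
\]
The matrices $J$ and $Y(v)$ are orthonormal. With $\nu=\|K(v)\|_F=\frac12\sqrt{n^3(n+3)}$ we have
\[
K(v)=\nu\big(\sin\kappa\;Y(v)+\cos\kappa\;J\big),\qquad
\nu\sin\kappa=\tfrac12(n+2)\sqrt{n(n-1)},\qquad \nu\cos\kappa=\sqrt n .
\]
Thus $\gamma_n=\nu\sin\kappa/\kappa$, and $n^2/\pi\le\gamma_n\le\nu\le n^2$.
\end{itemize}

\section{Zeroth Order Hessian Estimation}\label{sec:est}

We estimate the second derivative along a random geodesic and multiply by $K(v)$. The first lemma reduces the bias to a problem in one variable.

\begin{lemma}\label{lem:K}
For symmetric $A$ we have $\E_v[A(v,v)K(v)]=A$. In particular $\E_vK(v)=I$. For bounded measurable $e:\Sp\to\R$ we have $\|\E_v[e(v)K(v)]\|_F\le n\sup|e|$.
\end{lemma}

\begin{proof}
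The fourth moments of the sphere give $\E_v[A(v,v)\,v\otimes v]=(2A+(\tr A)I)/(n(n+2))$, and $\E_vA(v,v)=\tr A/n$. This proves the identity. Next, $\langle K(v),A\rangle=A'(v,v)$ with $A'=\frac n2((n+2)A-(\tr A)I)$. Hence $\E_v\langle K(v),A\rangle^2=\langle A',A\rangle\le n^2\|A\|_F^2$. The last claim follows by duality and the Cauchy--Schwarz inequality.
\end{proof}

We now choose the one-dimensional rule. Its nodes depend on the dimension through $\kappa$. Let $\theta=\kappa/(2N)<\pi/(4N)$. For $t\in[-1,1]$ define $\omega=\omega(t)\in[\theta,\pi/2]$ by
\[
\cos\omega=\cos\theta\,\sqrt{1-t^2}.
\]
Let $0<t_1<\dots<t_N=1$ be the points where $\omega$ equals $\omega_k:=k\pi/(2N)$, and set
\[
w_k=\frac2{t_k^2}\prod_{j\ne k}\frac{t_j^2}{t_j^2-t_k^2},\qquad
Qh=\sum_{k=1}^Nw_k\Big(\frac{h(t_k)+h(-t_k)}2-h(0)\Big).
\]
The sign of $w_k$ is $(-1)^{k-1}$. Write $S=\sum_k|w_k|$, $W=\sum_kw_k$ and
\begin{equation}\label{eq:GammaN}
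\Gamma_N:=2N\nu\sin\kappa\cot\theta=4N^2\gamma_n\,\theta\cot\theta .
\end{equation}
Since $\pi/4\le\theta\cot\theta\le1$, we have $2\nu N^2\le\Gamma_N\le4\gamma_nN^2$. The analysis uses the two functions
\begin{equation}\label{eq:PR}
P(t)=-\cos(2N\omega),\qquad R(t)=\tan\theta\,\cot\omega\,\sin(2N\omega).
\end{equation}
Both are even polynomials of degree $2N$ in $\cos\omega$, and hence in $t$. From $\omega\ge\theta$ and the definitions,
\begin{equation}\label{eq:PRval}
\begin{gathered}
P^2+R^2\le1\ \text{ on }[-1,1],\\
P(0)=-\cos\kappa,\quad R(0)=\sin\kappa,\quad P(t_k)=(-1)^{k-1},\quad R(t_k)=0 .
\end{gathered}
\end{equation}
So $R(t)=\sin\kappa\prod_k(1-t^2/t_k^2)$, which gives
\begin{equation}\label{eq:wk}
w_k=-\frac{4R(0)}{t_k^3R'(t_k)} .
\end{equation}

\begin{lemma}\label{lem:rule}
\begin{enumerate}
\item[(a)] $Qh=h''(0)$ for every polynomial $h$ of degree at most $2N+1$.
\item[(b)] $W>0$ and $\nu S+\sqrt n\,W=\nu P''(0)=\Gamma_N$. In particular $S\le4N^2$.
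\item[(c)] $k/(\sqrt2N)\le t_k\le k\pi/(2N)$ and $|w_k|\le8/t_k^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The quotient $(h(t)+h(-t)-2h(0))/t^2$ is a polynomial in $t^2$ of degree less than $N$, with value $h''(0)$ at $0$. Apply Lagrange's formula with nodes $t_k^2$.

(b) Applying (a) to $R$ gives $W=2\sum_kt_k^{-2}>0$. Applying it to $P$ gives $P''(0)=S+W\cos\kappa$. Also $\omega(t)=\theta+\frac12t^2\cot\theta+O(t^4)$, so $P''(0)=2N\sin\kappa\cot\theta$.

(c) We have $t_k^2=(\sin^2\omega_k-\sin^2\theta)/\cos^2\theta\le\sin^2\omega_k$. Since $\theta\le\omega_k/2\le\pi/4$, we also have $\sin^2\theta\le\frac12\sin^2\omega_k$, so $t_k^2\ge\frac12\sin^2\omega_k$. This gives the bounds on $t_k$. Using $\omega'=t\cos^2\theta/(\sin\omega\cos\omega)$ we find
\[
|R'(t_k)|=\frac{Nt_k\sin2\theta}{\sin^2\omega_k}\quad(k<N),\qquad |R'(1)|=2N\sin2\theta .
\]
As $\sin\kappa\le N\sin2\theta$, formula \eqref{eq:wk} yields $|w_k|\le4\sin^2\omega_k/t_k^4\le8/t_k^2$.
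\end{proof}

\begin{lemma}\label{lem:contour}
If $h$ is holomorphic with $|h|\le B$ in the interior of $\El_\rho$, then
\[
|Qh-h''(0)|\le C_\rho BNe^{-2\rho N}.
\]
\end{lemma}

\begin{proof}
For $N$ below any threshold that depends only on $\rho$, this follows from $S\le4N^2$ and Cauchy's estimate. So let $N$ be large. Replace $h$ by its even part minus $h(0)$. This leaves $Qh-h''(0)$ unchanged and at most doubles $B$.

The function $2R(0)h(t)/(t^3R(t))$ has residue $h''(0)$ at $0$. By \eqref{eq:wk} it has residue $-\frac12w_kh(t_k)$ at each of $\pm t_k$. Integrating over $\partial\El_{\rho'}$ and letting $\rho'\uparrow\rho$, we get
\[
|Qh-h''(0)|\le C_\rho B\max_{t\in\partial\El_\rho}\frac{R(0)}{|R(t)|}.
\]
If $t=\cos\zeta\in\partial\El_\rho$, then $\sqrt{1-t^2}=\pm\sin\zeta\in\partial\El_\rho$. So $\cos\omega$ lies on the ellipse with semiaxes $\cos\theta\cosh\rho$ and $\cos\theta\sinh\rho$. Define $\rho_N>0$ by $\cosh\rho_N=\cos\theta\cosh\rho$. Then $\sinh\rho_N\le\cos\theta\sinh\rho$, so this ellipse encloses $\El_{\rho_N}$. Hence $|\im\omega|\ge\rho_N\ge\rho-C_\rho N^{-2}$, and \eqref{eq:PR} gives
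\[
|R(t)|\ge\tan\theta\,\tanh\rho_N\,\sinh(2N\rho_N)\ge C_\rho^{-1}e^{2\rho N}\tan\theta .
\]
Finally $R(0)\le\kappa\le2N\tan\theta$.
\end{proof}

We can now specify \eqref{eq:est}. Draw $v$ uniformly from $\Sp$ and, independently, choose
\begin{equation}\label{eq:XZ}
(X,Z)=\begin{cases}
(0,\ -\Gamma_NJ)&\text{with probability }\sqrt n\,W/\Gamma_N,\\[2pt]
\big(t_kv,\ (-1)^{k-1}\Gamma_NK(v)/\nu\big)&\text{with probability }\nu|w_k|/\Gamma_N,\quad1\le k\le N.
\end{cases}
\end{equation}
The probabilities sum to one by Lemma \ref{lem:rule}(b). The law of $(X,Z)$ depends only on $n$ and $N$, so the estimator needs no knowledge of $\rho$ or $B$.

\begin{theorem}\label{thm:bias}
Let $r,\rho,B>0$, $N\ge1$ and $\delta=r/(2N)$. For every $f\in\A(r,\rho,B)$ the estimator \eqref{eq:est} satisfies
\[
\big\|\E\,\Hh f(p;\delta)-\Hess f(p)\big\|_F\le C_\rho\,\frac{nB}{r\delta}\,e^{-\rho r/\delta}.
\]
Its weight has the constant norm $\|r^{-2}Z\|_F=\Gamma_N/r^2\le\gamma_n/\delta^2$, which is also its gain. Moreover $\E Z=0$ and $\E\|X\|^2\le4/N$. The step $rt_k\le\pi k\delta$ is used with probability at most $8/k^2$.
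\end{theorem}

\begin{proof}
Since $\E_vK(v)=I$ and $K(-v)=K(v)$,
\[
\E[\varphi(X)Z]=\sum_kw_k\,\E_v[\varphi(t_kv)K(v)]-W\varphi(0)I=\E_v[(Q\varphi_v)K(v)] .
\]
Taking $\varphi\equiv1$ gives $\E Z=0$. By \eqref{eq:geo} and Lemma \ref{lem:K}, the bias equals
\[
r^{-2}\,\E_v\big[(Q\varphi_v-\varphi_v''(0))K(v)\big].
\]
Lemmas \ref{lem:K} and \ref{lem:contour} bound its Frobenius norm by $C_\rho nBr^{-2}Ne^{-2\rho N}$, as claimed. The norm of $Z$ is read off from \eqref{eq:XZ}. By Lemma \ref{lem:rule}(c) and $\Gamma_N\ge2\nu N^2$, the index $k$ has probability at most $4/(Nt_k)^2\le8/k^2$. The remaining claims follow.
\end{proof}

\subsection{Example: the $n$-sphere}

Let $\M$ be the unit sphere in $\R^{n+1}$, and let $f$ be a polynomial of degree $d$ with $|f|\le1$ on $\M$. Along a great circle $f$ is a trigonometric polynomial of degree at most $d$, so its extension is bounded by $e^{d|\im t|}$. Thus $f\in\A(r,\rho,e^{dr\sinh\rho})$ for all $\rho$, and the bias is $O(e^{-c/\delta})$ for every $c>0$. This covers the function $x_i^2$, for which \cite{Wang} obtains a bias of order $\delta^2$.

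\subsection{Stabilizing the Estimate}

Like \eqref{eq:wang}, our estimator can have a large variance even without noise. Two more evaluations and a window remove this defect, at the cost of half the exponent. Let $N=4\ell$ with $\ell$ odd, and put
\[
\Psi(t)=\Big(\frac{\sin(\ell\arcsin t)}{\ell t}\Big)^4 .
\]
This is an even polynomial of degree $N-4$, with $\Psi(0)=1$ and $0\le\Psi(t)\le\min\{1,(\ell t)^{-4}\}$ on $[-1,1]$. With probability $|w_k|\Psi(t_k)/S$ take the step $T=rt_k$ and output
\[
\Hh^{\rm st}=(-1)^{k-1}\frac{S}{2r^2}\big[f(\Exp_p(Tv))-2f(p)+f(\Exp_p(-Tv))\big]K(v),
\]
where each value is observed with noise. With the remaining probability put $T=0$ and $\Hh^{\rm st}=0$.

\begin{proposition}\label{prop:stab}
Let $\delta=r/(2N)$.
\begin{enumerate}
\item[(a)] $\E T^4\le(8\delta)^4$ and $\E\|\Hh^{\rm st}\|_F^2\le\gamma_n^2\big(\frac32\sigma^2\delta^{-4}+2^{10}L_2^2\big)$.
\item[(b)] If $f\in\A(r,\rho,B)$, the bias has Frobenius norm at most $C_\rho\frac{nB}{r\delta}e^{-\rho r/(2\delta)}$.
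\item[(c)] If $f$ is $C^s$ with $3\le s\le N$, the bias has Frobenius norm at most $c_snL_s\delta^{s-2}$. If $\M=\R^n$, its operator norm is at most $c_sL_s\delta^{s-2}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The first bound follows from $t^4\Psi(t)\le\ell^{-4}$ and $r/\ell=8\delta$. The second difference is at most $L_2T^2$ in absolute value, its noise has variance $6\sigma^2$, and $\nu S/r^2\le\gamma_n/\delta^2$.

(b) The mean is $r^{-2}\E_v[Q(\Psi\cdot(\varphi_v-\varphi(0)))K(v)]$. The function $\Psi\cdot(\varphi_v-\varphi(0))$ has second derivative $\varphi_v''(0)$ at $0$. By Bernstein's lemma it is bounded by $2Be^{\rho N}$ inside $\El_\rho$. Apply Lemmas \ref{lem:K} and \ref{lem:contour}.

(c) For even $h$ let $\widetilde Qh=\frac12\sum_kw_kt_k^2\Psi(t_k)h(t_k)=Q(\frac12t^2\Psi h)$. It equals $h(0)$ for even polynomials of degree at most $N$. By Lemma \ref{lem:rule}(c), the absolute values of its coefficients sum to at most $4\sum_{k\ge1}\min\{1,2^{10}k^{-4}\}<\infty$. Jackson's theorem therefore gives
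\begin{equation}\label{eq:jackson}
|\widetilde Qh-h(0)|\le c_sN^{2-s}\sup|h^{(s-2)}| .
\end{equation}
The bias is $r^{-2}\E_v[(\widetilde Qh_v-h_v(0))K(v)]$, where
\[
h_v(t)=\frac{\varphi_v(t)-2\varphi(0)+\varphi_v(-t)}{t^2}=\int_{-1}^1(1-|y|)\,\varphi_v''(yt)\,dy .
\]
Since $|h_v^{(s-2)}|\le r^sL_s$, the first claim follows from \eqref{eq:jackson} and Lemma \ref{lem:K}. For the second, two applications of the divergence theorem give
\[
\bar h(t):=\E_v[h_v(t)K(v)]=\E_v[h_v(t)]\,I+\frac{n+2}2\,\E_x\Big[(1-\|x\|^2)\Big(\nabla^2\varphi-\frac{\Delta\varphi}nI\Big)(tx)\Big],
\]
with $x$ uniform in the unit ball. We have $\E_x(1-\|x\|^2)=2/(n+2)$, and a symmetric multilinear form on $\R^n$ attains its norm on the diagonal. So $\|\bar h^{(s-2)}\|\le3r^sL_s$. Apply \eqref{eq:jackson} to $\bar h(t)(u,u)$ for $u\in\Sp$.
\end{proof}

\section{Optimality on a Geodesic Ball}\label{sec:opt}

For a class $\mathcal F$ of functions, define the least bias and the minimax risk by
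\[
\mathcal B_m(\Gamma;\mathcal F)=\inf_{\text{gain}\le\Gamma}\ \sup_{f\in\mathcal F}\|\E\Hh-\Hess f(p)\|,\qquad
\mathcal R_m(\mathcal F)=\inf\ \sup_{f\in\mathcal F}\E\|\Hh-\Hess f(p)\|_F^2 ,
\]
where both infima run over $m$-evaluation estimators. In the two theorems of this section, $r<\inj(p)$ and the queries lie within distance $r$ of $p$. Every polynomial $\varphi$ on the unit ball then comes from a smooth $f$, which is analytic near the geodesic ball if the metric is. In the proofs we rescale the metric so that $r=1$.

\subsection{The Extremal Polynomial}

For a function $F$ with values in the symmetric matrices, put
\[
\D F=\sum_{i,j}\Hess F_{ij}(p)(e_i,e_j).
\]
In normal coordinates this is $\sum_{i,j}\partial_i\partial_jF_{ij}(0)$.

\begin{lemma}\label{lem:F}
Let $a=\sin\kappa\,P+\cos\kappa\,R$ and $b=\cos\kappa\,P-\sin\kappa\,R$. Then
\[
F_N(tv):=a(t)Y(v)+b(t)J
\]
is a polynomial of degree at most $2N$ in $x=tv$. It satisfies $\|F_N\|_F\le1$ on the unit ball and $\D F_N=\nu P''(0)=\Gamma_N$.
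\end{lemma}

\begin{proof}
The polynomials $a,b$ are even, and $a(0)=0$ by \eqref{eq:PRval}. As $t^2Y(v)$ is quadratic in $x$, the function $F_N$ is a polynomial. Next, $\|F_N\|_F^2=a^2+b^2=P^2+R^2\le1$. Finally, $\D(x\otimes x)=n(n+1)$ and $\D(\|x\|^2I)=2n$. Hence
\[
\D F_N=\tfrac12(n+2)\sqrt{n(n-1)}\,a''(0)+\sqrt n\,b''(0)=\nu\,(\sin\kappa\,a+\cos\kappa\,b)''(0)=\nu P''(0).\qedhere
\]
\end{proof}

This explains the choice of nodes. Suppose that $\|X'\|\le1$ and $\E[\varphi(X')Z']=\nabla^2\varphi(0)$ for all polynomials $\varphi$ of degree at most $2N$. Then $\Gamma_N=\E\langle F_N(X'),Z'\rangle\le\E\|Z'\|_F$. So no such rule has a smaller mean weight than \eqref{eq:XZ}.

\subsection{The Least Bias}

The next lemma extends this duality to adaptive and nonlinear estimators. It holds for any set of admissible query points.

\begin{lemma}\label{lem:test}
Let $(f_u)_{u\in\Sp}$ be a smooth family of functions and let $\Phi=\E_u[f_uK(u)]$. Suppose that $|f_u|\le\mu\le\sigma/\sqrt m$ and $\|\Phi\|_F\le\epsilon$ at all admissible points. If an $m$-evaluation estimator has gain at most $\Gamma$, and its bias has operator norm at most $\beta$ at $f=0$ and at every $f_u$, then
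\[
2n^2\beta\ge\D\Phi-\Gamma\epsilon-n^2\Gamma\sqrt m\,\mu^2/\sigma .
\]
\end{lemma}

\begin{proof}
Write $\E_f$ for expectation when the function is $f$. Fix $u$, work under $f=0$, and let $\alpha_i=f_u(z_i)/\sigma$ and $\lambda=\mu^2/\sigma^2$. The likelihood ratio of $f_u$ after $i$ queries is $\mathcal L_i=\prod_{j\le i}\exp(\alpha_j\xi_j-\alpha_j^2/2)$. It has mean one and $\E_0\mathcal L_i^2\le e^{i\lambda}$. The $i$-th increment of the martingale $\mathcal L_i-1-\sum_{j\le i}\alpha_j\xi_j$ has conditional second moment
\[
\mathcal L_{i-1}^2\big(e^{\alpha_i^2}-1-\alpha_i^2\big)+\alpha_i^2(\mathcal L_{i-1}-1)^2 .
\]
The expectation of this is at most $e^{i\lambda}-e^{(i-1)\lambda}-\lambda$. Summing and using $m\lambda\le1$,
\[
\E_0\Big(\mathcal L_m-1-\sum_i\alpha_i\xi_i\Big)^2\le e^{m\lambda}-1-m\lambda\le(m\lambda)^2 .
\]
Let $H_0=\Hh-\E_0\Hh$, so that $\E_0\|H_0\|_F^2\le\sigma^2\Gamma^2/m$. By Cauchy--Schwarz,
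\[
\E_{f_u}\Hh-\E_0\Hh=\E_0[H_0(\mathcal L_m-1)]=\E_0\Big[H_0\sum_i\alpha_i\xi_i\Big]+U_u,\qquad\|U_u\|_F\le\Gamma\sqrt m\,\mu^2/\sigma .
\]
Pair this identity with $K(u)$ and average over $u$. The nuclear norm of $K(u)$ is $n^2$, so the left side becomes at least
\[
\E_u\langle K(u),\Hess f_u(p)\rangle-2n^2\beta=\D\Phi-2n^2\beta .
\]
The first term on the right becomes $\sigma^{-1}\E_0\langle H_0,\sum_i\Phi(z_i)\xi_i\rangle$. This is at most $\Gamma\epsilon$, because $\E_0\|\sum_i\Phi(z_i)\xi_i\|_F^2\le m\epsilon^2$. For the last term use $\|K(u)\|_F\le n^2$.
\end{proof}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $r<\inj(p)$, $N\ge N_0(n,\rho,m,B/\sigma)$ and $\delta=r/(2N)$. Then
\[
c\,e^{-2\rho}\,\frac{nB}{r\delta}\,e^{-\rho r/\delta}\ \le\ \mathcal B_m\big(\Gamma_N/r^2;\A\big)\ \le\ C_\rho\,\frac{nB}{r\delta}\,e^{-\rho r/\delta}.
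\]
The same bounds hold for the bias in Frobenius norm.
\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{thm:bias}, applied to an average of $m$ copies. Since $\|\cdot\|\le\|\cdot\|_F$, it remains to prove the lower bound in operator norm. We construct functions with $\Phi=\epsilon F_{N+1}$. The obvious choice $\epsilon F_{N+1}(u,u)$ would lose the factor $n$, so we first flatten its dependence on the direction.

The number $\E_u|nu_1^2-1|$ is positive for each $n\ge2$ and tends to $\E|\xi_1^2-1|>0$. So it exceeds an absolute constant $2c_1>0$. Approximating the sign of $nu_1^2-1$, we find an even polynomial $q_1$ with $|q_1|\le1$ on $[-1,1]$ and $\E_u[q_1(u_1)(nu_1^2-1)]\ge c_1$. Let $q_2=q_1-\E_uq_1(u_1)$. The matrix $\E_u[q_2(u\cdot v)K(u)]$ is traceless and invariant under orthogonal maps that fix $v$. It therefore equals $\lambda Y(v)$ for some $\lambda$, and pairing with $Y(v)$ gives
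\[
\lambda=\frac{\nu\sin\kappa}{n-1}\,\E_u[q_1(u_1)(nu_1^2-1)]\ge\frac{c_1n}2 .
\]
Thus $q=q_2/\lambda$ is an even polynomial, of a degree $2d$ that depends only on $n$, with
\begin{equation}\label{eq:q}
\E_u[q(u\cdot v)K(u)]=Y(v),\qquad|q|\le c_0/n\ \text{ on }[-1,1],\qquad c_0=4/c_1 .
\end{equation}

Take $a,b,P,R,\theta$ with $N+1$ in place of $N$. Write $a=a_1+a_2$, where $a_1$ collects the monomials of degree less than $2d$. In normal coordinates define
\[
f_u(tv)=\epsilon\Big[a_1(t)\,Y(v)(u,u)+a_2(t)\,q(u\cdot v)+\frac{b(t)}{\sqrt n}\Big],\qquad
\epsilon=\frac{nB}{c_0+2}\,e^{-2\rho(N+1)} .
\]
This is a polynomial in $x=tv$, since $t^2$ divides $a_1$ and $t^{2d}$ divides $a_2$. Lemma \ref{lem:K} and \eqref{eq:q} give $\Phi=\epsilon F_{N+1}$.

We check that $f_u\in\A$ for large $N$. Since $|a|\le1$ on $[-1,1]$, Markov's inequality gives $|a^{(j)}(0)|\le(2N+2)^{2j}$. So $a_1=O(N^{4d})$ on $\El_\rho$. By Bernstein's lemma, $|a|$ and $|P|$ are at most $e^{2\rho(N+1)}$ there. For $t\in\El_\rho$ we have $\cos\omega\in\El_\rho$, so the maximum principle in the variable $\cos\omega$ gives
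\[
|R(t)|\le\tan\theta\,\coth\rho\;e^{2\rho(N+1)}=o(e^{2\rho N}).
\]
As $\cos\kappa/\sqrt n=1/\nu\le1/n$, we conclude that for $t\in\El_\rho$ and large $N$,
\[
|f_u(tv)|\le\epsilon\Big(\frac{c_0+1}n+o(1)\Big)e^{2\rho(N+1)}\le B .
\]

On the real ball $|f_u|\le\mu=O(\epsilon N^{4d})$, which is exponentially small. Lemma \ref{lem:test} with $\Gamma=\Gamma_N$ gives
\[
2n^2\beta\ge\epsilon\big(\Gamma_{N+1}-\Gamma_N-o(1)\big).
\]
The factor $\theta\cot\theta\ge\pi/4$ in \eqref{eq:GammaN} increases with $N$. Hence $\Gamma_{N+1}-\Gamma_N\ge\pi\gamma_n(2N+1)\ge n^2(2N+1)$. So $\beta\ge\epsilon N$ for large $N$, which is the claim.
\end{proof}

In particular, no estimator with finite gain is unbiased on $\A$.

\subsection{The Minimax Risk}

We use a version of the van Trees inequality \cite{GL}. It too holds for any set of admissible points.

\begin{lemma}\label{lem:vt}
Let $F$ be a smooth function with values in the symmetric matrices and with $\|F\|_F\le1$ at all admissible points. Suppose that $f_A:=\langle A,F\rangle\in\mathcal F$ for all symmetric $A$ with $\|A\|_F\le\epsilon$. Then
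\[
\mathcal R_m(\mathcal F)\ge\frac{(\D F)^2}{m/\sigma^2+\pi^2n^4/\epsilon^2}.
\]
\end{lemma}

\begin{proof}
Use orthonormal coordinates $A_j$ on the symmetric matrices. There are at most $n^2$ of them. Let them be independent with density $h^{-1}\cos^2(\pi A_j/(2h))$ on $[-h,h]$, where $h=\epsilon/n$. Each has Fisher information $\pi^2/h^2$. Let $\Sigma$ be the gradient in $A$ of the logarithm of the joint density of $A$ and the data. It is the sum of the prior score and $\sigma^{-1}\sum_iF(z_i)\xi_i$, and the latter has mean zero given $A$. So $\E\|\Sigma\|_F^2\le\pi^2n^4/\epsilon^2+m/\sigma^2$.

The linear map $A\mapsto\Hess f_A(p)$ has trace $\D F$. For an estimator of finite risk, integration by parts in $A$ gives $\E\langle\Hh-\Hess f_A(p),\Sigma\rangle=\D F$. Now apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{theorem}\label{thm:risk}
Fix $n,\rho,B,\sigma$ and $r<\inj(p)$. As $m\to\infty$,
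\[
\mathcal R_m(\A)=\frac{\sigma^2\gamma_n^2}{16(\rho r)^4}\cdot\frac{(\log m-\log\log m+O(1))^4}{m}.
\]
The upper bound is attained without adaptive queries, and it holds for every $r>0$.
\end{theorem}

\begin{proof}
Let $N=\lfloor(\log m-\log\log m)/(4\rho)\rfloor$, so that $e^{4\rho N}\asymp m/N$. Since $\Gamma_N=4\gamma_nN^2(1+O(N^{-2}))$, it suffices to show that $\mathcal R_m(\A)=\sigma^2\Gamma_N^2m^{-1}(1+O(1/N))$.

For the lower bound, apply Lemma \ref{lem:vt} to $F_N$. By Bernstein's lemma we may take $\epsilon=Be^{-2\rho N}$, and then $\epsilon^{-2}=O(m/N)$.

For the upper bound, let $\bar y$ be the mean of $m_0=\lceil\sqrt m\,\rceil$ observations at $p$. Draw $m-m_0$ independent pairs $(X_i,Z_i)$ from \eqref{eq:XZ}, observe $y_i$ at $\Exp_pX_i$, and output the average of the terms $(y_i-\bar y)Z_i$. Given $\bar y$ these terms are independent. Since $\E Z=0$, their conditional mean is the mean of \eqref{eq:est}. By Theorem \ref{thm:bias} the squared bias is $O(N^2e^{-4\rho N})=O(N^3/m)$. The variance is at most
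\[
\frac{\Gamma_N^2}{m-m_0}\Big(\sigma^2+\frac{\sigma^2}{m_0}+\E(\varphi(X)-\varphi(0))^2\Big).
\]
Cauchy's estimate gives $|\varphi(X)-\varphi(0)|\le C_\rho B\|X\|$, and $\E\|X\|^2\le4/N$. This completes the proof.
\end{proof}

\section{The Compact Case}

An analytic function is determined by its values on any open set, so distant queries may help. We now allow queries anywhere on a compact analytic manifold $\M$ without boundary. Let $\G=\G(\tau,B)$ be the class of analytic $f$ whose restriction to every unit speed geodesic extends holomorphically to the strip $|\im t|<\tau$, with modulus at most $B$.

We use the following facts about the Grauert tubes $\M_\tau$, which are complex neighborhoods that shrink to $\M$ as $\tau\downarrow0$. There is $\tau_0=\tau_0(\M)>0$ such that, for $0<\tau<\tau_0$:
\begin{itemize}
\item every unit speed geodesic extends to a holomorphic map from $\{|\im t|<\tau\}$ into $\M_\tau$ \cite{GS,LS};
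\item every $\psi$ with $-\Delta\psi=\lambda^2\psi$, $\lambda\ge0$, and $\|\psi\|_{L^2}=1$ extends holomorphically to $\M_\tau$, and there
\begin{equation}\label{eq:bdm}
|\psi|\le C(\M,\tau)\,(1+\lambda)^{n+1}e^{\tau\lambda}
\end{equation}
(Boutet de Monvel \cite{BdM}; see \cite[Corollary 3 and (7)]{Zel}).
\end{itemize}
In particular, every analytic function on $\M$ lies in some $\G(\tau,B)$. We replace the polynomial $F_N$ by a combination of eigenfunctions.

\begin{lemma}\label{lem:spec}
Let $0<\eta<1$. For all large $\Lambda$ there is a function $F$ on $\M$, with values in the symmetric matrices, such that $\sup\|F\|_F\le1$, $\D F\ge(1-\eta)\gamma_n\Lambda^2$, and each entry of $F$ is a combination of eigenfunctions with $\lambda\le\Lambda$.
\end{lemma}

\begin{proof}
We begin in $\R^n$. Define $F_\infty$ as in Lemma \ref{lem:F}, with $P$ and $R$ replaced by
\[
-\cos\sqrt{t^2+\kappa^2}\qquad\text{and}\qquad\frac{\kappa\sin\sqrt{t^2+\kappa^2}}{\sqrt{t^2+\kappa^2}} .
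\]
The proof of that lemma shows that $F_\infty$ is entire, that $\|F_\infty\|_F\le1$ on $\R^n$, and that $\D F_\infty=\nu\sin\kappa/\kappa=\gamma_n$. For $z\in\mathbb C^n$ we have $|\im(\sum_jz_j^2+\kappa^2)^{1/2}|\le\|\im z\|$. So $F_\infty(z)=O((1+\|z\|)^2e^{\|\im z\|})$, and by the Paley--Wiener--Schwartz theorem its Fourier transform is supported in the unit ball.

Choose a Schwartz function $\phi$ with $\phi(0)=1$ whose Fourier transform is even, nonnegative and supported in the unit ball. Then $\phi$ is real and $|\phi|\le1$. For small $\alpha>0$ put $G(x)=\phi(\alpha x)F_\infty((1-2\alpha)x)$. This is a Schwartz function with $\|G\|_F\le1$ and with Fourier support in the ball of radius $1-\alpha$. Fix $\alpha$ so small that $\D G>(1-\eta)\gamma_n$.

Now transplant $G$ to $\M$ by $G_\Lambda(\Exp_px)=\chi(x)G(\Lambda x)$. Here $0\le\chi\le1$ is a smooth cutoff, equal to $1$ near $0$ and supported in $\{\|x\|<\inj(p)\}$. Let $\mathsf L=-\Lambda^{-2}\Delta$. In the variable $y=\Lambda x$, the coefficients of $\mathsf L^j$ are uniformly bounded on the support and converge to those of the flat operator. By dominated convergence and Plancherel's theorem, for each fixed $j$,
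\[
\lim_{\Lambda\to\infty}\Lambda^{n/2}\|\mathsf L^jG_\Lambda\|_{L^2(\M)}=\|\Delta^jG\|_{L^2(\R^n)}\le(1-\alpha)^{2j}\|G\|_{L^2(\R^n)} .
\]
Let $U$ be the entrywise projection of $G_\Lambda$ onto the eigenfunctions with $\lambda>\Lambda$. For $0\le s\le j$ we have $\|\mathsf L^sU\|_{L^2}\le\|\mathsf L^jG_\Lambda\|_{L^2}$. Since $j$ is arbitrary, $\|\mathsf L^sU\|_{L^2}=o(\Lambda^{-n/2})$ for each fixed integer $s\ge0$.

Take $2s>2+n/2$ and $i\in\{0,2\}$, and put $\vartheta=(i+n/2)/(2s)$. The Gagliardo--Nirenberg inequality and elliptic regularity give
\[
\|\nabla^iU\|_{L^\infty}\le C\,\|U\|_{L^2}^{1-\vartheta}\,\|(1-\Delta)^sU\|_{L^2}^{\vartheta}=o(\Lambda^i).
\]
So $G_\Lambda-U$ has supremum norm at most $1+o(1)$, and $\D(G_\Lambda-U)=(\D G+o(1))\Lambda^2$. Dividing by $1+o(1)$ gives $F$.
\end{proof}

\begin{theorem}\label{thm:compact}
Let $\M$ be a compact analytic Riemannian manifold, $p\in\M$, $0<\tau<\tau_0(\M)$ and $B,\sigma>0$. Allow queries at all points of $\M$. Then for each fixed $m\ge1$,
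\[
\mathcal B_m(\Gamma;\G)=\exp\Big(-(1+o(1))\,\tau\sqrt{\Gamma/\gamma_n}\Big)\qquad(\Gamma\to\infty),
\]
and
\[
\mathcal R_m(\G)=(1+o(1))\,\frac{\sigma^2\gamma_n^2}{16\tau^4}\cdot\frac{(\log m)^4}{m}\qquad(m\to\infty).
\]
\end{theorem}

\begin{proof}
For each $r>0$ we have $\G(\tau,B)\subset\A(r,\rho,B)$ with $r\sinh\rho=\tau$. The largest $N$ with $\Gamma_N\le r^2\Gamma$ satisfies $2N\sim r\sqrt{\Gamma/\gamma_n}$. So Theorems \ref{thm:bias} and \ref{thm:risk} give both upper bounds with $\rho r$ in place of $\tau$. Neither needs $r<\inj(p)$, and $\rho r\to\tau$ as $r\to\infty$.

For the lower bounds fix $\eta<1/2$, take $F$ from Lemma \ref{lem:spec}, and put $\epsilon=e^{-(1+\eta)\tau\Lambda}$. By Weyl's law there are $O(\Lambda^n)$ eigenfunctions with $\lambda\le\Lambda$. The coefficients of $\langle A,F\rangle$ in them are at most $\|A\|_F\sqrt{\operatorname{vol}\M}$. So \eqref{eq:bdm} shows that $\langle A,F\rangle\in\G$ whenever $\|A\|_F\le\epsilon$ and $\Lambda$ is large.

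Given $\Gamma$, define $\Lambda$ by $(1-2\eta)\gamma_n\Lambda^2=\Gamma$. Apply Lemma \ref{lem:test} to $f_u=\epsilon F(u,u)$, for which $\Phi=\epsilon F$ and $\mu=\epsilon$. It gives $2n^2\beta\ge\epsilon\Lambda^2(\eta\gamma_n-O(\epsilon))$. So $\mathcal B_m(\Gamma;\G)\ge\epsilon$ for large $\Gamma$.

Given $m$, define $\Lambda$ instead by $\epsilon^{-2}=m^{1-\eta}$. Lemma \ref{lem:vt} gives
\[
\mathcal R_m(\G)\ge(1-o(1))(1-\eta)^2\,\frac{\sigma^2\gamma_n^2}{m}\Big(\frac{(1-\eta)\log m}{2(1+\eta)\tau}\Big)^4 .
\]
Let $\eta\downarrow0$ in both bounds.
\end{proof}

\section{Comparison with Existing Methods}

The estimator \eqref{eq:wang} has gain $n^2/\delta^2$, and its symmetrized four-evaluation version in \cite{Wang} has gain $\sqrt{n^3(n+1)/2}\,/\delta^2$. Both are at least $\nu/\delta^2$, so they exceed the gain in Theorem \ref{thm:bias}. The two have the same mean. By the divergence theorem, it is the flat Hessian at $0$ of $f\circ\Exp_p$ averaged twice over balls of radius $\delta$. Their bias is therefore
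\begin{equation}\label{eq:wangbias}
\frac{\delta^2}{n+2}\,\nabla^2\Delta(f\circ\Exp_p)(0)+O(\delta^4),
\end{equation}
with flat derivatives on $T_p\M$. So the order $\delta^2$ cannot be improved without changing the estimator. The estimators of \cite{PPBA} reach order $\delta^k$ with $2k+1$ evaluations. Proposition \ref{prop:stab} gives every such order, and the exponential bound, with a single three-evaluation estimator.

\begin{remark}
The leading coefficient stated in \cite{Wang} is a multiple of $\|\Hess(\Delta f)(p)\|$, with covariant derivatives. On curved spaces it should be replaced by the one in \eqref{eq:wangbias}. For example, $f=\operatorname{Re}z^2$ is harmonic on the Poincar\'e disc of curvature $-1$. At $p=0$,
\[
f(\Exp_px)=(x_1^2-x_2^2)\big(\tfrac14-\tfrac1{24}\|x\|^2+O(\|x\|^4)\big),
\]
so \eqref{eq:wangbias} equals $-\frac14\delta^2\operatorname{diag}(1,-1)+O(\delta^4)$. Our proofs use no result from \cite{Wang}.
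\end{remark}

\begin{remark}\label{rem:steps}
The steps of \eqref{eq:wang} never exceed $2\delta$, while ours reach $r$ with small probability. Some long steps are necessary. Fix $C>0$ and consider any estimator $f(\Exp_pX')Z'$ with $\|X'\|\le C\delta$ and $\|Z'\|_F\le C/\delta^2$. Fix $N$ with $\Gamma_N\ge2C^3$, and let $F(x)=F_N(x/(C\delta))$. Then $\D F\ge2C/\delta^2$, whereas $\E\langle F(X'),Z'\rangle\le C/\delta^2$. So for some entry of $F$ the bias is at least $C/(n\delta)^2$. For fixed $r<\inj(p)$, this entry lies in $\A$ after multiplication by a factor of order $\delta^{2N}$. Hence the worst-case bias is at least of order $\delta^{2N-2}$, a fixed power of $\delta$.
\end{remark}

\section{Conclusion}

For analytic functions on a Riemannian manifold, one evaluation suffices to estimate the Hessian with exponentially small bias, at the noise amplification of a second order finite difference. A matrix-valued extremal polynomial shows that the bias we obtain is optimal, and it gives the exact minimax risk. The optimal exponent and the minimax constant depend on the dimension and on the domain of analyticity along geodesics, and curvature has no further effect on them. Our lower bounds are asymptotic for fixed $n$. The regime in which $n$ grows with $m$ remains open.

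\end{document}
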